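\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\algref}[1]{Algorithm~\ref{#1}}

\title{The Price of Backup Routes in Robust Distributed Online Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous distributed mini-batch algorithm of Dekel, Gilad-Bachrach, Shamir and Xiao retains the serial $O(\sqrt m)$ regret on the working part of a failing network, even if that part works for only a constant number of round trips at a time. It requires an acyclic network, and so it cannot use backup routes. We show that no algorithm with short messages extends this guarantee to general networks, and we determine what replaces it. Suppose that each worker is linked to $N$ masters and stays for $\tau$ round trips, and that we are charged for every worker with a surviving link. Then the minimax regret on $m$ examples grows as $\Theta(N^{1/(2\tau)}\sqrt m)$. Hence $\Theta(\log N)$ round trips are necessary and sufficient for the serial rate. The lower bound holds for arbitrary interactive protocols, one-dimensional linear losses and crashes that are independent of the data. It persists until the message length is proportional to the number of workers, whereas logarithmic length attains it. We prove corresponding bounds for multi-hop networks, where the lower bound holds even though the good nodes form a fixed tree.
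\end{abstract}

\section{Introduction}

A distributed learner matches a serial one by pooling the gradients of many nodes. To save bandwidth, the gradients are added up on their way through the network. This becomes delicate when the network fails. A node that misses an acknowledgement cannot tell whether its gradient arrived. If it does not resend, the gradient may be lost. If it resends along another route, the gradient may enter several partial sums, from which it is expensive to remove.

Dekel, Gilad-Bachrach, Shamir and Xiao \cite{Robust} gave two robust versions of their distributed mini-batch algorithm \cite{DMB}. Both avoid this difficulty by giving each gradient a single route: MaWo-DMB has one master at a time, and ADMB runs on a tree. The guarantee for ADMB is strong in other respects. It gives $O(\sqrt m)$ regret on any connected set of good nodes. These nodes need only work in periods whose length is proportional to their diameter, and all but one of them may lose their memory between periods.

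However, a single crash can disconnect a tree. One would like to add backup routes, and have the same guarantee for every node that remains connected by \emph{some} route. In this paper, we determine how far this is possible:
\begin{itemize}
\item With $N$ masters and workers that stay for $\tau$ round trips, the minimax regret is larger than the serial one by the factor $N^{1/(2\tau)}$, up to absolute constants.
\item The optimal algorithm sends each gradient once, at a random time and along a random route. Retransmission, coding and sketching gain at most a constant factor, unless the masters send a number of bits proportional to the number of workers.
\item There are networks with $k$ nodes on which every algorithm with $k^{0.99}$-bit messages has regret $k^{\Omega(1)}\sqrt m$, although the good nodes form a fixed tree and satisfy the timing conditions of \cite{Robust}.
\end{itemize}

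The closest earlier work is that of Chen, Yu, Zhao and Gibbons \cite{CYZG}, who showed that crashes exponentially increase the communication needed for exact or nearly exact sums. Zhao, Yu and Chen \cite{ZYC} found a nearly optimal trade-off between time and communication for exact sums. We use their network model, and the idea from \cite{CYZG} of timing crashes along paths. The underlying uncertainty is that of the two generals problem \cite{Gray}. These results do not bound the regret, because a learner loses only a constant factor if half of the gradients are dropped and some of the rest are counted twice. We need to rule out every statistically useful aggregate. Lower bounds for distributed mean estimation (e.g., \cite{ZDJW,BHO}) do not apply either, since their machines hold independent samples. Our main tool is the bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} on estimating a correlation. The new step is a family of failures under which all but an $O(N^{-1/\tau})$ fraction of the information about a \emph{mean} is hidden in correlations between the masters.

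On the algorithmic side, gossip methods handle cycles and lost messages \cite{TR,SOP}, provided that the nodes keep their state long enough for it to mix. Duplicate-insensitive sketches \cite{NGSA} use about $1/\epsilon^2$ bits for relative error $\epsilon$, which is linear in $n$ at the accuracy of an average of $n$ samples.

In \secref{sec:masters} we prove the tight bounds for replicated masters. In \secref{sec:multihop} we extend them to multi-hop networks with node crashes, and compare them with the guarantee of ADMB.

\section{Background}

The examples $z$ are independent draws from an unknown distribution. Before seeing an example, the node that serves it predicts a point $w$ in a compact convex set $W$, and then it pays $f(w,z)$. The loss is convex and $L$-smooth in $w$, and its gradient has variance at most $\sigma^2$ at every point. We write $F(w)=\E_z f(w,z)$, let $w^\star$ minimize $F$ over $W$, and set $D^2=\max_{w,w'\in W}\|w-w'\|^2/2$. The regret on a set of examples is the sum of $f(w,z)-f(w^\star,z)$ over that set. As in \cite{Robust}, the algorithm is \emph{charged} only for examples served by good nodes, and $m$ denotes their number.

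The failure schedule and the arrival times are fixed in advance, independently of the examples and of the algorithm's coins. Thus, each charged example contributes $\E[F(w)-F(w^\star)]\ge0$ to the expected regret.

Our algorithms use the following serial bound \cite[Thm.~1]{DMB}. Suppose that projected gradient descent is run with step sizes $1/(L+(\sigma/D)\sqrt{p/b})$, $p=1,2,\ldots$, and that each step uses the average gradient of at least $b$ fresh examples. Then for every $v$,
\begin{equation}\label{eq:serial}
\sum_{p=1}^{v}\E[F(w_p)-F(w^\star)]\le C_0+2D\sigma\sqrt{v/b},
\qquad C_0=F(w_1)-F(w^\star)+D^2L .
\end{equation}
As in \cite{Robust}, the batch sizes may differ, since the proof only needs conditionally unbiased gradients of variance at most $\sigma^2/b$.

The guarantee whose limits we study is the following. We state it for nodes that send a message in every time-unit, and for an update rule with serial regret $2D^2L+2D\sigma\sqrt m$.

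\begin{theorem}[{\cite[Thm.~3]{Robust}}]\label{thm:admb}
Let the network be acyclic and of bounded degree. Fix a connected set of nodes of diameter $d'$, which receives at most $M$ examples per time-unit. Call a period good if these nodes work properly during it and during the preceding $3d'$ time-units, and serve $\mu=b+6d'M$ examples in it. If at least one of them remains operational at other times, then the expected regret of ADMB on the $m$ examples of disjoint good periods is at most
\[
2D^2L\mu(1+\log m)+4D\sigma\sqrt{(\mu/b)\,m}.
\]
\end{theorem}

All our lower bounds use the \emph{sign problem}:
\[
W=[-a,a],\quad a=D/\sqrt2,\qquad f(w,z)=-\sigma wz,\qquad z\in\{\pm1\},\quad \E z=\theta,\quad |\theta|\le 1/2 .
\]
Here $L=0$ and $F(w)-F(w^\star)=\sigma(a|\theta|-\theta w)$.

For an observation $O$ with finitely many values, the \emph{score} is $\partial_\theta\ln \Pr_\theta(O)$, and the \emph{Fisher information} $I(O)$ is the second moment of the score. If $O$ is a function of $X$, then the score of $O$ is the conditional expectation, given $O$, of the score of $X$. Also, the Cauchy--Schwarz inequality gives
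\begin{equation}\label{eq:cs}
|\partial_\theta\,\E_\theta\,\phi(O)|\le \max|\phi|\cdot\sqrt{I(O)}
\end{equation}
for every real function $\phi$.

\section{Backup Routes with a Master-Workers Architecture}\label{sec:masters}

We keep the two operations of MaWo-DMB, namely messages from workers to a master and broadcasts by a master, but we use $N$ masters. The masters never fail and have unlimited memory. Everything they send is written on a public \emph{board}, which all of them see immediately. As usual, the contents of the board determine who writes next.

Time is divided into $J$ \emph{sessions}. In each session, $n$ new workers join, each with a link to every master. A worker reads the board, makes a prediction and receives one example. It then takes part in $\tau$ \emph{round trips}, and leaves. A round trip has three steps:
\begin{enumerate}
\item Uplink: each worker sends an arbitrary message, of any length, on each of its links.
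\item The masters write on the board, with any amount of interaction.
\item Downlink: the contents of the board are sent to the workers on all links.
\end{enumerate}
The masters write $B$ bits per session in total. A link may fail at any moment, and then it stays down. A worker sees which of its links delivered each downlink, so acknowledgements are free. A worker is \emph{good} if at least one of its links survives the session.

\subsection{The Send-Once Algorithm}

One master acts as the \emph{coordinator}. After $v$ updates, it publishes the iterate $w_{v+1}$ and the average $\bar w$ of $w_1,\ldots,w_{v+1}$. The workers follow \algref{alg:once}. After the last uplink, each master posts the sum and the number of the gradients that it received. If at least $n$ gradients have accumulated since the previous update, the coordinator performs one step with their average, using the step sizes for $b=n$.

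\begin{algorithm}[t]
\DontPrintSemicolon
predict $\bar w$, receive $z$ and compute $\nabla_w f(w_{v+1},z)$\;
draw $t$ uniformly from $\{1,\ldots,\tau\}$\;
draw a link uniformly among those that delivered downlink $t-1$ (all links, if $t=1$)\;
if there is such a link, send the gradient on it in uplink $t$\;
\caption{Send-Once worker algorithm.}\label{alg:once}
\end{algorithm}

We first show that delivering a $1/\kappa$ fraction of the gradients costs a factor of $\sqrt\kappa$ in the regret. The lemma will be used again in \secref{sec:multihop}.

\begin{lemma}\label{lem:deliver}
Suppose that each session has at most $n$ charged examples, all predicted with $\bar w$. Suppose that the coordinator then receives the sum and the number of the gradients of a set of distinct examples from that session. Assume that these sets are independent of each other and of the values of the examples, and that each contains in expectation at least a $1/\kappa$ fraction of the charged examples of its session. Then the expected regret is at most
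\[
7D\sigma\sqrt{\kappa m}+3C_0\kappa n(1+\ln m).
\]
\end{lemma}

\begin{proof}
Let session $l$ have $n_l$ charged examples, of which $nY_l$ are delivered, and let $m_l=n_1+\cdots+n_l$. The $Y_l\in[0,1]$ are independent, and $\E Y_l\ge n_l/(\kappa n)$. Fix $l$, let $Y=Y_1+\cdots+Y_{l-1}$, and let $v$ be the number of updates before session $l$. Each update uses fewer than $2n$ charged examples, and fewer than $n$ are pending. Therefore $1+Y\le2(v+1)$. Since $x^{Y_q}\le1-(1-x)Y_q$ for $x\in(0,1]$,
\[
\E\frac1{1+Y}=\int_0^1\E x^Y\,dx\le\int_0^1e^{-(1-x)\E Y}dx\le\frac1{\E Y}.
\]
Using $m_l\le m_{l-1}+n$ and $\kappa\ge1$, we get
\[
\E\frac1{v+1}\le\min\left\{1,\frac{2\kappa n}{m_{l-1}}\right\}\le\frac{3\kappa n}{m_l}.
\]
Given the delivered sets, \eqref{eq:serial} and convexity bound $\E[F(\bar w)-F(w^\star)]$ by $C_0/(v+1)+2D\sigma/\sqrt{n(v+1)}$. By Jensen's inequality, the expected regret is at most
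\[
\sum_l n_l\left(\frac{3C_0\kappa n}{m_l}+2D\sigma\sqrt{\frac{3\kappa}{m_l}}\right).
\]
Finally, $\sum_l n_l/m_l\le1+\ln m$ and $\sum_l n_l/\sqrt{m_l}\le2\sqrt m$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $K=N^{1/\tau}$. For every failure schedule, the expected regret of Send-Once on the good workers is at most $7D\sigma\sqrt{Km}+3C_0Kn(1+\ln m)$.
\end{theorem}

\begin{proof}
Fix a good worker, and let $N_t$ be the number of its links that are up at the end of round trip $t$. Then $N_0=N$ and $N_\tau\ge1$. By the inequality of arithmetic and geometric means, its gradient is delivered with probability at least
\begin{equation}\label{eq:amgm}
\frac1\tau\sum_{t=1}^\tau\frac{N_t}{N_{t-1}}\ge\left(\frac{N_\tau}{N_0}\right)^{1/\tau}\ge N^{-1/\tau}.
\end{equation}
No gradient is delivered twice, so \lemref{lem:deliver} applies with $\kappa=K$.
\end{proof}

Each master sends a constant number of vectors and counters per session. On the sign problem, the gradient sums are integer multiples of $\sigma$ that do not depend on $w_{v+1}$. Moreover, $\bar w$ can be replaced by a random endpoint of $W$ with the same mean, which leaves the expected regret unchanged. So for this problem, $B=O(N\log n)$ bits suffice.

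\subsection{A Matching Lower Bound}

Send-Once gives up on a gradient even when it sees that the acknowledgement is missing. Our main result is that it is nevertheless optimal.

\begin{theorem}\label{thm:lower}
Let $N=K^\tau$ for integers $K\ge4$ and $\tau\ge1$, let $B\geq 1$, and suppose that
\begin{equation}\label{eq:size}
n\ge2^{14}\,\tau^2K^3N^2B .
\end{equation}
For every $J$ and every algorithm, even with shared randomness, there are an instance of the sign problem and a failure schedule with $m\ge nJ/8$ good workers, on which the expected regret is at least
\[
\frac1{100}\,D\sigma\sqrt{Km}=\frac1{100}\,N^{1/(2\tau)}D\sigma\sqrt m .
\]
\end{theorem}

Together with \thmref{thm:upper}, this determines the coefficient of $\sqrt m$ up to an absolute constant. For other values of $N\ge4^\tau$, take $K=\lfloor N^{1/\tau}\rfloor$ and let the extra links fail immediately.

The linear dependence on $B$ in \eqref{eq:size} cannot be improved. With $B=O(Nn)$, the workers can send their gradients on all links, and the masters can post the lists of workers that they heard. Each gradient is then counted by the first master that lists it, and \lemref{lem:deliver} applies with $\kappa=1$.

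Informally, the proof works as follows. In each round trip, a worker loses all but a $1/K$ fraction of its remaining links. Usually they fail just before the uplink, so a gradient that is sent on few links is lost. For a $1/K$ fraction of the workers they fail just after the uplink, so a gradient that is sent on many links gets $K$ times its intended weight. The worker cannot tell these cases apart, and neither can any single master. We will show that a short conversation between the masters does not help.

\paragraph{Failure patterns.}
Fix the coins of the algorithm. Let link $j$ of a worker deliver $r_j$ uplinks and $s_j$ downlinks. Any values in $\{0,\ldots,\tau\}$ with $r_j-s_j\in\{0,1\}$ can be realized by a suitable failure time.

We name the masters by the strings in $\{1,\ldots,K\}^\tau$. For a string $p$ of length $|p|\le\tau$, let $A_p$ be the set of masters whose names start with $p$. Let $s^p$ be the vector whose entry $s^p_j$ is the length of the longest common prefix of $j$ and $p$. Writing $\one_A$ for the indicator vector of a set $A$, we have
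\[
s^{\emptyset}=0,\qquad s^{pc}=s^p+\one_{A_{pc}}\quad(c=1,\ldots,K).
\]
Call $r\in\{0,\ldots,\tau\}^N$ a \emph{pattern} if $r-s^p\in\{0,1\}^N$ for some $p$. We fix one such $p$ for each pattern, and realize the pattern by the failures $(r,s^p)$. If $r=s^h$ for a master $h$, we choose $p=h$. In this case the link to $h$ survives, so the worker is good.

The first lemma removes the workers from the protocol.

\begin{lemma}\label{lem:view}
If a worker has pattern $r$ and example $z$, then the messages that master $j$ receives from it are determined by the integer $zr_j$ and the earlier contents of the board.
\end{lemma}

\begin{proof}
If $r_j=0$, nothing is received. Otherwise, $zr_j$ determines $z$ and $r_j$. The first $r_j$ uplinks depend only on $z$, on the board, and on the numbers $\min\{s^p_{j'},r_j-1\}$ for all $j'$. Since $s^p_j\ge r_j-1$, the strings $j$ and $p$ agree in their first $r_j-1$ symbols. Hence
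\begin{equation}\label{eq:prefix}
\min\{s^p_{j'},r_j-1\}=\min\{s^j_{j'},r_j-1\}\qquad\text{for all }j',
\end{equation}
and master $j$ knows the right-hand side.
\end{proof}

We now relate early failures to late ones. Write $[r]$ for the point mass at $r$. For disjoint sets $U,V$ of masters, define the signed measure
\[
\square(r;U,V)=[r+\one_U+\one_V]-[r+\one_U]-[r+\one_V]+[r].
\]
With each string $p$ of length less than $\tau$ we associate the $K$ measures
\begin{equation}\label{eq:squares}
\square(s^p;A_p,A_p^c)\qquad\text{and}\qquad
\square(s^p;A_{p1}\cup\cdots\cup A_{p(c-1)},A_{pc}),\quad c=2,\ldots,K,
\end{equation}
where $A_p^c$ is the complement of $A_p$. The first of these is zero when $p=\emptyset$. Let $\mathcal C$ be the set of all vectors that occur in these measures. They are all patterns, and they include $s^h$ for every master $h$. There are $K(N-1)/(K-1)\le4N/3$ measures, so $|\mathcal C|\le6N$.

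Let $\Lambda_u$ be the distribution of $s^p$ for a uniform string $p$ of length $u$. Let $\Gamma_0=[0]$, and let $\Gamma_{u+1}$ be the distribution of $s^p+\one$ for the same $p$, where $\one$ is the all-ones vector. Thus $\Lambda_\tau$ describes links that fail just before an uplink, and $\Gamma_\tau$ describes links that fail just after it. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:identity}
The signed measure $(\Lambda_\tau-[0])-\frac1K(\Gamma_\tau-[0])$ is a linear combination, of weight at most $\tau$, of the measures in \eqref{eq:squares}.
\end{lemma}

\begin{proof}
Fix $p$. The measures with $c=2,\ldots,K$ telescope to
\[
[s^p+\one_{A_p}]-[s^p]-\sum_{c=1}^K\bigl([s^{pc}]-[s^p]\bigr).
\]
Adding $\square(s^p;A_p,A_p^c)$, we find that the sum of all $K$ measures is
\[
[s^p+\one]-[s^p+\one_{A_p^c}]-\sum_{c=1}^K\bigl([s^{pc}]-[s^p]\bigr).
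\]
The vector $s^p+\one_{A_p^c}$ is $0$ if $p=\emptyset$. Otherwise it is $s^{p'}+\one$, where $p'$ is $p$ without its last symbol. So the average of the last display over the strings of length $u$ is
\[
\Gamma_{u+1}-\Gamma_u-K(\Lambda_{u+1}-\Lambda_u),
\]
and this is a combination of weight $K$. Sum over $u=0,\ldots,\tau-1$ and divide by $-K$.
\end{proof}

\paragraph{The random schedule.}
Let $\Upsilon$ be the uniform distribution on $\mathcal C$. Each worker independently receives a \emph{type} $g$ and a pattern $r$:
\begin{itemize}
\item With probability $1-2/K$, the type is a uniformly random master $h$, and $r=s^h$. We call such a worker \emph{marked}. Marked workers are good.
\item With probability $2/K$, the type is $\bot$, and $r$ is drawn from $(\Gamma_\tau+\Upsilon)/2$.
\end{itemize}
The \emph{record} of the worker is $\rho=(g,zr)$, and we denote its distribution by $P_\theta$. We regard a record as split among $N+1$ players. Player $0$ sees $g$, and player $j$ sees $zr_j$. By \lemref{lem:view}, the board is the transcript of a protocol among these players. Player $0$ is silent for now, and will be needed in \secref{sec:multihop}.

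The next lemma is the infinitesimal form of \cite[Eq.~(10)]{HLPS}. We include a direct proof for completeness.

\begin{lemma}\label{lem:corr}
Let two parties hold independent uniform vectors $x,y\in\{\pm1\}^q$, and let $\Pi$ be the transcript of a deterministic $B$-bit protocol between them. Then
\[
\E\Bigl[\E\bigl[\langle x,y\rangle\mid x,\Pi\bigr]^2\Bigr]\le2B\ln2 .
\]
\end{lemma}

\begin{proof}
Given $\Pi$, the pair $(x,y)$ is uniform on a product set, so $x$ and $y$ remain independent. Let
\[
Z=\langle x,y\rangle-\E[\langle x,y\rangle\mid x,\Pi]=\langle x,y-\E[y\mid\Pi]\rangle .
\]
Since $\E\langle x,y\rangle^2=q$, it suffices to show that $\E Z^2\ge q-2B\ln2$. We reveal the two vectors in opposite orders, and set
\[
\xi_i=x_i-\E[x_i\mid x_{<i},\Pi],\qquad \eta_i=y_i-\E[y_i\mid y_{>i},\Pi].
\]
Let $\alpha_i=\E[\xi_i^2\mid\Pi]$ and $\alpha_i'=\E[\eta_i^2\mid\Pi]$, which lie in $[0,1]$. Given $\Pi$, the products $\xi_i\eta_i$ are orthogonal, with squared norms $\alpha_i\alpha'_i$. Moreover,
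\[
\E[Z\xi_i\eta_i\mid\Pi]=\sum_{i'}\E[x_{i'}\xi_i\mid\Pi]\;\E[y_{i'}\eta_i\mid\Pi]=\alpha_i\alpha_i',
\]
because the first factor vanishes for $i'<i$ and the second for $i'>i$. Bessel's inequality gives
\[
\E[Z^2\mid\Pi]\ge\sum_i\alpha_i\alpha'_i\ge q-\sum_i(1-\alpha_i)-\sum_i(1-\alpha'_i).
\]
A random sign with mean $\delta$ has variance $1-\delta^2$ and entropy at most $\ln2-\delta^2/2$. By the chain rule for entropy, $\sum_i\E(1-\alpha_i)\le2(q\ln2-H(x\mid\Pi))$, and similarly for $y$. To conclude, note that
\[
H(x\mid\Pi)+H(y\mid\Pi)=H(x,y\mid\Pi)\ge2q\ln2-B\ln2 . \qedhere
\]
\end{proof}

We can now show that a short protocol extracts the information of only $O(n/K)$ out of $n$ examples.

\begin{theorem}\label{thm:fisher}
Let the $N+1$ players hold $n$ independent records from $P_\theta$, with types $\bg=(g_1,\ldots,g_n)$. Let $\Pi$ be the transcript of a deterministic $B$-bit protocol among them. If \eqref{eq:size} holds, then $I(\bg,\Pi)\le9n/K$ for all $|\theta|\le1/2$.
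\end{theorem}

\begin{proof}
Fix $\theta$, and write $P=P_\theta$ and $\dot P=\partial_\theta P_\theta$. For a signed measure $\nu$ of total mass zero on the support of $P$, define the seminorm
\[
\|\nu\|=\left\|\,\E\left[\sum_{i=1}^n\frac{\nu(\rho_i)}{P(\rho_i)}~\Big|~\bg,\Pi\right]\right\|_{L^2}.
\]
Then $I(\bg,\Pi)=\|\dot P\|^2$. The summands are independent and centered, so
\begin{equation}\label{eq:chi}
\|\nu\|^2\le n\sum_\rho\nu(\rho)^2/P(\rho).
\end{equation}
We will split $\dot P$ into a part that is small by \eqref{eq:chi}, and parts that are small by \lemref{lem:corr}.

Call $\nu=\sum_{x,y\in\{\pm1\}}xy\,[\rho_{xy}]$ a \emph{square} if the four records $\rho_{xy}$ are distinct, and each player's part of $\rho_{xy}$ depends on $x$ only or on $y$ only. We claim that if the four records have probability at least $\pi$ each, then
\begin{equation}\label{eq:square}
\|\nu\|\le\sqrt{2B\ln2}\,/\pi .
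\end{equation}
By symmetry, assume that the part of player $0$ depends on $x$ only. We generate the records as follows. With probability $4\pi$, index $i$ is \emph{selected}, and $\rho_i=\rho_{x_iy_i}$ for independent uniform signs $x_i,y_i$. Otherwise, $\rho_i$ is drawn from the remainder of $P$. Let $X$ be the sum of $x_iy_i$ over the selected indices. Then
\[
\E[X\mid\rho_1,\ldots,\rho_n]=\pi\sum_i\nu(\rho_i)/P(\rho_i),
\]
so $\pi\|\nu\|$ is the $L^2$ norm of $\E[X\mid\bg,\Pi]$. Now condition on the selected set and on the unselected records. The players fall into two parties, whose inputs are determined by $(x_i)$ and by $(y_i)$ respectively, and $\bg$ is a function of $(x_i)$. Conditioning on more variables can only increase the $L^2$ norm of a conditional expectation. Hence \lemref{lem:corr} gives \eqref{eq:square}.

Next, define $\Delta_g[r]=\frac12\bigl([(g,r)]-[(g,-r)]\bigr)$, and extend $\Delta_g$ linearly. Note that $\Delta_g[0]=0$. Since $z=\pm1$ with probability $(1\pm\theta)/2$,
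\[
\dot P=\Bigl(1-\frac2K\Bigr)\frac1N\sum_h\Delta_h[s^h]+\frac1K\Delta_\bot(\Gamma_\tau+\Upsilon).
\]
We make two substitutions. First, $\Delta_h[s^h]-\Delta_\bot[s^h]$ is half of a square, in which one sign chooses the type and the other chooses the example. So we may replace $\frac1N\sum_h\Delta_h[s^h]$ by $\Delta_\bot\Lambda_\tau$, at the cost of squares of weight $1/2$. Second, $\Delta_\bot$ maps each nonzero measure in \eqref{eq:squares} to half the difference of two squares. By \lemref{lem:identity}, we may therefore replace $\Delta_\bot\Lambda_\tau$ by $\frac1K\Delta_\bot\Gamma_\tau$, at the cost of squares of weight at most $\tau$. Thus $\dot P$ differs from
\[
\nu_0=\frac1K\,\Delta_\bot\Bigl(\bigl(2-\tfrac2K\bigr)\Gamma_\tau+\Upsilon\Bigr)
\]
by a combination of squares of weight at most $\tau+1/2\le3\tau/2$.

The records in these squares are of two kinds. Those of the form $(h,\pm s^h)$ have probability at least $1/(8N)$. Those of the form $(\bot,\pm r)$, with $r\in\mathcal C$, have probability at least $\frac1K\cdot\frac1{6N}\cdot\frac14$. So \eqref{eq:square} applies with $\pi=1/(24KN)$.

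It remains to bound $\nu_0$. For $r\neq0$ we have $P(\bot,\pm r)=\frac{1\pm\theta}{2K}(\Gamma_\tau(r)+\Upsilon(r))$. Therefore,
\[
\sum_\rho\frac{\nu_0(\rho)^2}{P(\rho)}
\le\frac1{K(1-\theta^2)}\sum_r\frac{(2\Gamma_\tau(r)+\Upsilon(r))^2}{\Gamma_\tau(r)+\Upsilon(r)}
\le\frac4{3K}\sum_r\bigl(4\Gamma_\tau(r)+\Upsilon(r)\bigr)\le\frac7K .
\]
By \eqref{eq:chi}, the triangle inequality and \eqref{eq:size},
\[
\|\dot P\|\le\sqrt{\frac{7n}K}+36\,\tau KN\sqrt{2B\ln2}
\le\Bigl(\sqrt7+\frac{43}{128}\Bigr)\sqrt{\frac nK}\le3\sqrt{\frac nK}. \qedhere
\]
\end{proof}

The last step is a standard passage from information to regret.

\begin{lemma}\label{lem:regret}
Consider the sign problem with $nJ\ge K$ examples. Let a random schedule, whose distribution does not depend on $\theta$, mark each example with probability at least $1/2$. Suppose that for every value of the coins, the mark and the prediction of each example are functions of an observation whose Fisher information is at most $16nJ/K$ for all $|\theta|\le1/2$. Then for some $\theta$ and some fixed schedule, at least $nJ/8$ examples are marked, and the expected regret on them is at least $\frac1{100}D\sigma\sqrt{KnJ}$.
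\end{lemma}

\begin{proof}
Let $\epsilon=\frac1{16}\sqrt{K/(nJ)}$, and fix the coins. Consider an example with mark $G\in\{0,1\}$ and prediction $w$. By \eqref{eq:cs},
\[
\E_{\epsilon}[Gw]-\E_{-\epsilon}[Gw]\le2\epsilon a\sqrt{16nJ/K}=a/2 .
\]
Its contribution to the expected regret, averaged over $\theta=\pm\epsilon$, is thus
\[
\sigma\epsilon\Bigl(a\,\E G-\tfrac12\bigl(\E_{\epsilon}[Gw]-\E_{-\epsilon}[Gw]\bigr)\Bigr)\ge\sigma\epsilon a/4 .
\]
Sum over the examples and average over the coins. For some sign of $\theta$ and some schedule, the expected regret on the marked examples is at least
\[
nJ\sigma\epsilon a/4=D\sigma\sqrt{KnJ}/(64\sqrt2)\ge D\sigma\sqrt{KnJ}/100 .
\]
Each example contributes at most $2\sigma\epsilon a$, so at least $nJ/8$ examples are marked.
\end{proof}

\begin{proof}[Proof of \thmref{thm:lower}]
Draw the types and patterns of all $nJ$ workers independently, as above. A prediction in session $l$ is a function of the board at the end of session $l-1$. By \lemref{lem:view}, this board is the transcript of a protocol with $B(l-1)$ bits on $n(l-1)$ records. \eqref{eq:size} is preserved when $n$ and $B$ are multiplied by the same number, so \thmref{thm:fisher} bounds the Fisher information of the board by $9nJ/K$. The mark of the current worker is independent of the board, and adds no information. Now apply \lemref{lem:regret}. Marked workers are good, the other good workers contribute nonnegative expected regret, and $m\le nJ$.
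\end{proof}

\section{Backup Routes with a Multi-Hop Architecture}\label{sec:multihop}

So far, the workers were replaced in every session and the failures occurred on links. In \thmref{thm:admb} it is nodes that fail, and the good nodes are the same in all periods. A node that survives between periods could then learn, over time, which routes are reliable. In this section, we show that this does not remove the loss.

The network is a known undirected graph with $k$ nodes, one of which is a \emph{root} that never fails. As in \cite{CYZG,ZYC}, in every time-unit each working node sends one message, which all its neighbors receive by the end of that unit. A session lasts $T$ time-units. At its start, all nodes other than the root are restarted, and they retain only their identities, a clock and the shared coins. Any of them may then crash, and stays silent until the session ends.

Each node has a set of \emph{candidate parents} among its neighbors. A \emph{route} is a walk of length at most $d$ that moves to a candidate parent at each step, and ends on reaching the root. Let $N$ bound the number of routes from any node. On a tree, we use the true parent and get $N=1$. On a graph of maximum degree $\Delta$, we may use all neighbors and get $N\le\Delta^d$. A node is \emph{good} in a session if one of its routes has no crash in that session. We allow a warm-up of $d$ time-units, and charge for the examples that good nodes serve after it.

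\subsection{Description of the Route-Sampling Algorithm}

The root acts as the coordinator. We would like each gradient to follow a uniformly random surviving route, as in a randomized halving algorithm \cite{Littlestone}. To keep the messages short, gradients that meet at a node must continue together. We achieve both by counting routes and sampling them one step at a time, a device familiar from online shortest path problems \cite{TW}.

The last $2d\tau$ time-units of a session are divided into $\tau$ round trips of length $2d$. During the warm-up, the root floods the network with $w_{v+1}$, $\bar w$ and a uniformly random $t\in\{1,\ldots,\tau\}$. Every node that receives them predicts with $\bar w$. It forms a \emph{packet}, which holds the sum and the number of the gradients at $w_{v+1}$ that it computes before the first round trip. In round trip $t$ it runs \algref{alg:route}. The root always reports the count $1$, and keeps all the packets addressed to it.

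\begin{algorithm}[t]
\DontPrintSemicolon
$c_0(i):=0$\;
\For{$q=1,\ldots,d$}{
send $c_{q-1}(i)$\;
$H_q:=$ the candidate parents heard in this time-unit\;
$c_q(i):=\sum_{j\in H_q}c_{q-1}(j)$\;
}
\For{$q=d,\ldots,1$}{
if $c_q(i)>0$, address the packet to one $j\in H_q$, drawn with probability $c_{q-1}(j)/c_q(i)$\;
replace the packet by the sum of the packets addressed to $i$ in this time-unit\;
}
\caption{Route-Sampling at a node $i$ other than the root.}\label{alg:route}
\end{algorithm}

Each message holds a constant number of vectors and counters, whatever the degrees are. As before, on the sign problem the messages have logarithmic length.

\subsection{Analysis}

We begin with the upper bound, which holds on every graph.

\begin{theorem}\label{thm:hopupper}
Let $T>(2\tau+1)d$. Suppose that each session has at most $n$ charged examples, and that at least a fraction $\gamma$ of them arrive before the first round trip. Let $\kappa=N^{1/\tau}/\gamma$. Then the expected regret of Route-Sampling is at most $7D\sigma\sqrt{\kappa m}+3C_0\kappa n(1+\ln m)$.
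\end{theorem}

\begin{proof}
Fix a good node $i$. Let $N_t\ge1$ be the number of its routes that are intact at the end of round trip $t$, and let $N_0\le N$ be their number at the start of the first one. All nodes on these routes heard the root during the warm-up.

The number $c_d(i)$ counts the routes whose successive nodes were heard at the appropriate steps of the first loop. These include all routes that are intact at the end of round trip $t$, and only routes that were intact at its start. The sampling probabilities along a counted route telescope to $1/c_d(i)$. So the packet of $i$ reaches the root with probability at least $N_t/N_{t-1}$. Averaging over $t$ as in \eqref{eq:amgm} gives at least $N^{-1/\tau}$. Packets are merged but never copied, so \lemref{lem:deliver} applies.
\end{proof}

For the lower bound, we use the following network, with $d\ge4$. The root is adjacent to $N$ masters. Each of $n$ workers is joined to each master by a separate path with $d-2$ inner nodes, which we call \emph{relays}. The candidate parents point from the workers toward the root, so each worker has $N$ routes, and $k\le nNd$. Each worker serves one example per session, at any prescribed time after the warm-up. No other node serves examples.

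\begin{theorem}\label{thm:hoplower}
Let $N=K^\tau$ for integers $K\ge4$ and $\tau\ge1$, let $T\le2(d-3)\tau$, and let $J\ge K$. Suppose that the messages of the root and of the masters have $\beta$ bits, and that \eqref{eq:size} holds with $B=(N+1)T\beta$. Then for every algorithm there are an instance of the sign problem, a crash schedule for $J$ sessions, and a set $S$ of nodes, such that:
\begin{itemize}
\item $S$ contains the root and at least $n/8$ workers, and induces a tree of depth $d$.
\item No node of $S$ crashes during any session.
\item The expected regret on the $m$ examples served by $S$ is at least $\frac1{100}D\sigma\sqrt{Km}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix the coins. We draw the types $\bg$ of the workers once, as in \secref{sec:masters}. A worker of type $h$ uses the pattern $s^h$ in every session. A worker of type $\bot$ draws a new pattern from $(\Gamma_\tau+\Upsilon)/2$ in each session. Within one session, the records are independent with distribution $P_\theta$.

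We first realize the patterns by crashes. On each path, call the relay next to the worker \emph{near}, and the relay next to the master \emph{far}. Their distance is $e=d-3$. If the pattern assigns $(r_j,s_j)$ to link $j$, then on path $j$ the far relay crashes after time-unit $2r_je$, and the near relay crashes after time-unit $(2s_j+1)e$. When $r_j=s_j=\tau$, neither crashes during the session. Let $S$ consist of the root, the masters, the marked workers, and the path from each marked worker to the master named by its type. This set induces a tree of depth $d$, and has no crashes.

Next, we show that \lemref{lem:view} remains true, where the board now consists of all messages of the root and the masters. Given the board, a worker and its $N$ paths evolve on their own. If a node in this subgraph crashes after time-unit $c$, then the messages of a node at distance $x$ are unaffected through time-unit $c+x$. Master $j$ receives the messages of its far relay through time-unit $2r_je$. If $r_j=0$, it receives nothing. Otherwise, we examine the other crashes:
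\begin{itemize}
\item The near relay of path $j$ is at distance $e$, and works through time-unit $(2r_j-1)e$. Its crash has no effect on these messages.
\item On a path $j'\ne j$ with $s_{j'}\ge r_j-1$, the near relay is at distance $e+2$ and works through time-unit $(2r_j-1)e$. The far relay is at distance $2e+2$ and works through time-unit $(2r_j-2)e$. Neither crash has an effect.
\item On a path $j'$ with $s_{j'}<r_j-1$, the far relay works through time-unit $2s_{j'}e$. Its crash cannot affect the messages of the near relay through time-unit $(2s_{j'}+1)e$, and after that the near relay is silent. So only the crash time of the near relay matters.
\end{itemize}
By \eqref{eq:prefix}, master $j$ can identify the paths of the third kind, and their values $s_{j'}$, from $r_j$. Hence $zr_j$ and the earlier contents of the board determine the messages that it receives.

Finally, we account for the memory of the root. Let $\Pi_l$ be the board of session $l$, and let $Z_l$ be the score of the records of that session. The distribution of $\bg$ does not depend on $\theta$, and given $\bg$ the records of different sessions are independent. Therefore, the conditional score of $\Pi_l$ given $(\bg,\Pi_{<l})$ is $\E[Z_l\mid\bg,\Pi_{\le l}]$. These conditional scores are martingale differences, so
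\[
I(\bg,\Pi_{\le l})=I(\bg,\Pi_{<l})+\E\Bigl[\E[Z_l\mid\bg,\Pi_{\le l}]^2\Bigr].
\]
Let $\omega$ consist of the examples of the earlier sessions, and of the patterns that each worker would have used in them had its type been $\bot$. Then $\omega$ is independent of the records of session $l$, and $\Pi_{<l}$ is a function of $(\bg,\omega)$. For each fixed $\omega$, player $0$ can compute the memory of the root from $\bg$, and act as the root. Thus $\Pi_l$ is the transcript of a $B$-bit protocol among the $N+1$ players, and \thmref{thm:fisher} gives
\[
\E\Bigl[\E[Z_l\mid\bg,\Pi_{\le l}]^2\Bigr]\le\E\Bigl[\E[Z_l\mid\bg,\omega,\Pi_l]^2\Bigr]\le9n/K .
\]
The marks and the predictions of session $l$ are functions of $\bg$, $\Pi_{<l}$, and the patterns and examples of session $l$. The patterns add no Fisher information, and the examples add $n/(1-\theta^2)\le2n$. Since $J\ge K$, the total is at most $9nJ/K+2n\le16nJ/K$. \lemref{lem:regret} completes the proof.
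\end{proof}

To compare the two bounds, let the examples arrive right after the warm-up. \thmref{thm:hopupper} then applies with $\gamma=1$ and $\tau=\lfloor(T-d-1)/(2d)\rfloor$, and \thmref{thm:hoplower} applies with $\tau=\lceil T/(2d-6)\rceil$. As $d$ and $T/d$ grow, both give the factor $N^{(1+o(1))d/T}$ over the serial regret, up to absolute constants. In particular, sessions of length $\Theta(d\log N)$ are necessary and sufficient, in the worst case over networks, for a constant factor.

We can also compare directly with \thmref{thm:admb}. Take $T=198d$, with no examples in the first $6d$ time-units and $M=n/(192d)$ examples in each of the others. The set $S$ has diameter at most $2d$, and serves at least $n/8$ examples per session. With $b=n/16$ we have $\mu\le n/8$, so every session contains a good period. On a bounded-degree tree, the analysis of \cite{Robust} would then give one update per session and regret $O(D\sigma\sqrt m)$. On our network, fix $d$ and $\delta\in(0,1)$, and allow messages of $\beta=k^{1-\delta}$ bits. Here $\tau$ is a constant, and since $k\le nNd$, \eqref{eq:size} holds as long as $K^{4\tau+3}$ is at most a small constant times $k^\delta$. So for infinitely many $k$, and all $J\ge K$, every algorithm has worst-case regret
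\[
\Omega\bigl(k^{\delta/(8\tau+6)}\,D\sigma\sqrt m\bigr).
\]

Three limitations should be kept in mind. First, the lower bounds concern periods of a fixed length, and leave room for the serial rate when the periods grow with $m$, as they do for the choice $b=m^{\rho}$ in \cite{Robust}. Second, our algorithms use a designated reliable coordinator, which ADMB does not need; the lower bounds hold even with one. Third, the hard network has nodes of large degree, and its bandwidth is limited per sender rather than per link. On networks of bounded degree, \thmref{thm:hopupper} shows that sessions of length $O(d^2)$ suffice in the presence of cycles, and we do not determine whether $O(d)$ is enough.

\end{document}
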